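# The Divergences Under Which Distributionally Robust Choice Remains Random Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributionally robust random utility model (DRO-RUM) of Melo, Müller and Schlotter, the shock distribution is re-optimized whenever utilities change. The resulting choices therefore need not come from any random utility model. This paper studies when they do, for every constraint or penalty that depends only on the law of the likelihood ratio with respect to the nominal distribution.

First, such a divergence yields random utility for every number of alternatives and every bounded, absolutely continuous nominal distribution if and only if its surplus is that of a decision maker who takes the best of a sequence of independent nominal draws, each reduced by a random handicap. The law of the normalized handicaps is unique, and every such law occurs.

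Second, for pure constraints we solve the same problem for each number of alternatives from three on. In particular, if $\phi$ is finite and strictly convex on $(0,\infty)$, every nonvacuous $\phi$-divergence constraint of positive radius violates regularity for some nominal distribution with three independent shocks.

Third, for a fixed nominal distribution with at least three alternatives, finite means and a smooth distribution function with positive partial derivatives, either no divergence with finite surplus changes the choice probabilities or some constraint creates complementarity. The logit falls in the first case.

## 1 Introduction

A random utility model (RUM) explains choice probabilities by one distribution of preferences, which stays fixed as the menu varies. This is the source of its testable restrictions (Block and Marschak, 1960; Falmagne, 1978). In the additive RUM the shock distribution also stays fixed as mean utilities vary, so the surplus function measures the welfare of a given population (McFadden, 1981).

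Melo, Müller and Schlotter (2023), henceforth MMS, address the fact that the shock distribution is rarely known. Their DRO-RUM maximizes expected maximum utility over a $\phi$-divergence ball around a nominal distribution. They show that the gradient of this robust surplus is the vector of choice probabilities under the maximizing distribution.

That distribution depends on the utilities and on the menu. It is therefore unclear whether a robust model still describes a population of utility maximizers. If it does, robustness amounts to a different specification of tastes. If it does not, robustness is a distinct hypothesis about behavior. We classify the divergences for which the first description is always correct.

### 1.1 Contributions

By a *divergence* we mean any penalty or constraint that depends only on the law of the likelihood ratio. This covers the balls of MMS, the multiplier penalty of Hansen and Sargent (2001), Rényi divergences and bounds on the likelihood ratio. No smoothness or separability is imposed. We prove three results.

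First, Theorem 1 identifies the divergences that give a RUM for every number of alternatives and every bounded, absolutely continuous nominal distribution. They are exactly those whose effect is to replace the shock vector $\varepsilon$ by
$$\eta_j=\sup_{i\ge1}\,(\varepsilon^i_j-\kappa_i).$$
Here $\varepsilon^1,\varepsilon^2,\dots$ are independent nominal draws, and $0=\kappa_1\le\kappa_2\le\dots\le\infty$ is an independent random sequence. Its law is determined by the divergence, and every law occurs.

Second, Theorem 2 gives the exact answer for pure constraints with each fixed number $n\ge3$ of alternatives. The constraint must act by distorting the distribution function of maximum utility. Random utility holds for all such nominal distributions exactly when the distortion has nonnegative differences up to order $n-1$. Additive random utility requires order $n$. The Kullback–Leibler, reverse Kullback–Leibler and Hellinger balls of MMS all fail with three independent shocks, at every positive radius at which the constraint is not vacuous. Adding an alternative can raise the share of another (Corollary 1).

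Third, Theorem 3 fixes a smooth nominal distribution (Assumption 2) with at least three alternatives and varies the divergence. If maximum utility is independent of the chosen alternative, robustness has no effect on choice whenever the surplus is finite. Otherwise some constraint creates complementarity. The first case includes the Gumbel specification used in the experiments of MMS.

### 1.2 Related literature

Choice models defined by optimizing over distributions go back to Natarajan, Song and Teo (2009). Feng, Li and Wang (2017) show that this class coincides with the representative agent models and is strictly larger than the additive RUMs. Particular members are compared with random utility by Hofbauer and Sandholm (2002), Ruan et al. (2022) and Jain, Seth and Tomar (2026). We classify a nonparametric family.

The reduction of divergence-based problems to law-invariant risk measures is standard (Maccheroni, Marinacci and Rustichini, 2006; Shapiro, 2017). Random utility imposes a hierarchy of inequalities on the risk measure, and the second level is submodularity. Building on Chateauneuf and Cornet (2018), Wang and Yu (2026) show that the submodular, coherent, law-invariant risk measures are distortion risk measures. They also treat several noncoherent families. Proposition 1 obtains the distortion form from a weaker hypothesis that involves only independent variables. The proof of Theorem 1 describes all law-invariant monetary functionals that satisfy the entire hierarchy. To our knowledge that representation is new.

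Several ingredients have precedents. Lemma 3 is a nonsmooth version of the classical characterization of surplus functions (McFadden, 1981; Fosgerau, McFadden and Bierlaire, 2013; Armstrong and Vickers, 2015). Our limit argument follows the pattern of de Finetti's theorem and of Kingman (1978). Molchanov and Strokorb (2016) characterize positively homogeneous, completely alternating functionals and relate law invariance to exchangeability; Theorem 1 assumes no homogeneity. The distortions in Theorem 2 are those known to preserve multivariate distribution functions (Ressel, 2012). The extreme of several independent draws appears as a risk measure in Cherny and Madan (2009). The independence property in Theorem 3 is studied by Fosgerau et al. (2018).

Section 2 sets up the model. Sections 3, 4 and 5 prove the three results. Section 6 gives two numerical examples, and Section 7 concludes.

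**Notation.** We write $x\vee y$ for the coordinatewise maximum, $\mathbf 1$ for the vector of ones, $\mathbf 1_B$ for the indicator vector of $B$, and $e_j$ for the $j$th unit vector. Vector inequalities are coordinatewise. The quantile function of a random variable $X$ is $q_X$, and that of a law $\ell$ is $q_\ell$.

## 2 The robust choice model

The alternatives are $\mathcal J=\{0,\dots,J\}$ with $J\ge1$. Alternative $j$ has utility $u_j+\varepsilon_j$, and $\varepsilon$ has nominal distribution $F$. For a nonempty menu $S\subseteq\mathcal J$, put $H_S=\max_{j\in S}(u_j+\varepsilon_j)$.

**Assumption 1.** $F$ is absolutely continuous and has bounded support.

Boundedness makes the surplus finite for every divergence. We return to unbounded shocks after Theorem 1, in Corollary 1 and in Section 5.

### 2.1 Divergences

Let $\mathcal L$ be the set of probability laws on $[0,\infty)$ with mean one.

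**Definition 1.** A *divergence* is given by a function $c:\mathcal L\to[0,\infty]$ with $c(\delta_1)=0$. For $G\ll F$ we set $D(G\|F)=c(\ell)$, where $\ell$ is the law of $dG/dF$ under $F$. Otherwise $D(G\|F)=\infty$. If $c$ takes only the values $0$ and $\infty$, we call $D$ an *uncertainty set*.

The same $c$ is used for all $J$ and $F$. The robust surplus is
$$W_S(u)=\sup_{G:\,D(G\|F)<\infty}\{\mathbb E_GH_S-D(G\|F)\}.\tag{1}$$
The DRO-RUM is the uncertainty set in which $c(\ell)=0$ exactly when $\int\phi\,d\ell\le\rho$.

Each $W_S$ is convex and Lipschitz. For almost every $u$ we can therefore define the choice probabilities $p_j(S,u)=\partial_jW_S(u)$ for all $S$. If $G^\star$ attains (1), its vector of choice probabilities is a subgradient of $W_S$. So this definition agrees with that of MMS.

**Lemma 1.** *We have $W_S(u)=R(H_S)$, where*
$$R(X)=\sup_{\ell:\,c(\ell)<\infty}\Big\{\int_0^1q_X(s)q_\ell(s)\,ds-c(\ell)\Big\}.\tag{2}$$

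*Proof.* If $L=dG/dF$ has law $\ell$, the Hardy–Littlewood inequality gives $\mathbb E_F[LH_S]\le\int q_{H_S}q_\ell$. Since $H_S$ has a continuous distribution, $H_S=q_{H_S}(U)$ for a uniform variable $U$ that is a function of $\varepsilon$. Taking $L=q_\ell(U)$ gives equality. □

On bounded variables, $R$ depends only on the law of $X$ and is monotone in first-order stochastic dominance. It satisfies $R(0)=0$ and $R(X+a)=R(X)+a$. We call a functional with these properties *law-invariant monetary*. They imply $|R(X)-R(X')|\le\|X-X'\|_\infty$.

Adding small independent uniform noise to each coordinate turns any bounded vector into one that satisfies Assumption 1. It also preserves independence of the coordinates. Weak inequalities between surplus values therefore extend to all bounded shock vectors. We refer to this step as *smoothing*.

### 2.2 Consistency with random utility

**Definition 2.** A divergence has one of the following properties on $\mathcal J$ if the stated condition holds for every $F$ satisfying Assumption 1.

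- *Additive consistency:* there is an integrable random vector $\eta$ such that $W_S(u)=\mathbb E\max_{j\in S}(u_j+\eta_j)$ for all $S$ and $u$.
- *Consistency:* for almost every $u$ there is a random strict ranking of $\mathcal J$ such that, for all $S$ and $j\in S$, $p_j(S,u)$ is the probability that $j$ ranks first in $S$.
- *Regularity:* for almost every $u$, $p_j(S',u)\le p_j(S,u)$ whenever $j\in S\subseteq S'$.

Each property implies the next. For the first implication, note that $u+\eta$ has almost surely no ties for almost every $u$.

For bounded variables on a common probability space, define
$$\Delta R(X_0;X_1,\dots,X_k)=\sum_{B\subseteq\{1,\dots,k\}}(-1)^{|B|}R\Big(\max_{i\in B\cup\{0\}}X_i\Big).$$
We call $R$ *$k$-alternating* if this quantity is always nonpositive. Repeating an argument after the semicolon does not change it. Thus a $k$-alternating functional is $l$-alternating for $1\le l\le k$.

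**Lemma 2.** *A divergence is consistent on $\mathcal J$ if and only if $R$ is $J$-alternating.*

*Proof.* By Falmagne (1978), choice probabilities on all menus come from a random ranking if and only if
$$K_j(S,u):=\sum_{B\subseteq\mathcal J\setminus S}(-1)^{|B|}p_j(S\cup B,u)\ge0\qquad\text{for all }S\text{ and }j\in S.$$

Suppose the divergence is consistent. Let
$$f(u)=\Delta R(u_0+\varepsilon_0;\,u_1+\varepsilon_1,\dots,u_J+\varepsilon_J).$$
This function is Lipschitz, and $\partial_1f=-K_1(\{0,1\},u)\le0$ almost everywhere. Hence it is nonincreasing in $u_1$. It vanishes once $u_1$ is so low that $u_1+\varepsilon_1\le u_0+\varepsilon_0$ almost surely. So $f(0)\le0$, and smoothing shows that $R$ is $J$-alternating.

Conversely, let $R$ be $J$-alternating, and let all $W_S$ be differentiable at $u$. If $|S|\ge2$, then
$$K_j(S,u)=-\lim_{h\downarrow0}\frac1h\,\Delta R\big(H_S;\ u_j+h+\varepsilon_j,\ (u_k+\varepsilon_k)_{k\notin S}\big)\ge0,$$
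because at most $J$ arguments follow the semicolon. For singletons, substitute $p_j(\{j\}\cup B,u)=1-\sum_{k\in B}p_k(\{j\}\cup B,u)$. This gives $K_j(\{j\},u)=\sum_{k\ne j}K_k(\{j,k\},u)\ge0$. □

## 3 The divergences that preserve random utility

### 3.1 A finite-dimensional representation

For a function $r$ on $\mathbb R^m$, define $\Delta r$ as above, with coordinatewise maxima.

**Lemma 3.** *Let $r:\mathbb R^m\to\mathbb R$ be $k$-alternating for every $k$, with $r(0)=0$ and $r(x+a\mathbf 1)=r(x)+a$. Then there is a random vector $Y\in[0,\infty]^m$ with $\min_iY_i=0$ such that*
$$r(x)=\mathbb E\max_i(x_i-Y_i)\qquad\text{for all }x.$$
*The law of $Y$ is unique.*

*Proof.* The case $k=1$ says that $r$ is monotone, so $r$ is Lipschitz. Put $\Phi(x)=r(x\vee\mathbf 1)-r(x\vee0)$. This function is continuous, with $\Phi(x)=\Phi(x\vee0)$, $\Phi(0)=1$ and $\Phi(\mathbf 1)=0$. For every $k\ge0$,
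$$\Delta\Phi(x^0;x^1,\dots,x^k)=-\Delta r(x^0\vee0;\mathbf 1,x^1,\dots,x^k)\ge0.$$
Let each $x^i$ raise a single coordinate of $x^0$. It follows that $y\mapsto\Phi(-\log y_1,\dots,-\log y_m)$ is nonnegative and has nonnegative mixed differences in every set of coordinates. Extended to $y_i=0$ by limits from above, it is the distribution function of a probability measure on $[0,1]^m$. Hence $\Phi(x)=\mathbb P(Z\ge x)$ for a random $Z\in[0,\infty]^m$. Since $\Phi(\mathbf 1)=0$, we have $\min_iZ_i<1$ almost surely.

Fix $x$. The variable $M=\max_i(x_i-Z_i)$ is bounded, and
$$\mathbb P(M\le t)=\Phi(x-t\mathbf 1)=r(x\vee(t+1)\mathbf 1)-r(x\vee t\mathbf 1).$$
Integrating over $[-T,T]$ for large $T$ gives
$$T-\mathbb EM=\int_T^{T+1}t\,dt-r(x).$$
So $r(x)=\mathbb EM+\frac12$. At $x=0$ this gives $\mathbb E\min_iZ_i=\frac12$. Therefore $Y=Z-(\min_iZ_i)\mathbf 1$ has the required properties.

For uniqueness, any such $Y$ satisfies $r(x\vee t\mathbf 1)=\mathbb E[t\vee\max_i(x_i-Y_i)]$. The right derivative at $t=0$ is $\mathbb P(Y\ge x)$, and these probabilities determine the law of $Y$. □

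### 3.2 The classification

Let $\mathcal K$ be the set of sequences $0=\kappa_1\le\kappa_2\le\dots\le\infty$. It is compact and metrizable in the product topology. For a random element $\kappa$ of $\mathcal K$, define
$$R_\kappa(X)=\mathbb E\sup_{i\ge1}(X^i-\kappa_i),$$
where $X^1,X^2,\dots$ are independent copies of $X$, independent of $\kappa$. This is a law-invariant monetary functional.

**Theorem 1.** *For any divergence, the following statements are equivalent.*

1. *It is consistent for every $J$.*
2. *It is additively consistent for every $J$.*
3. *There is a random element $\kappa$ of $\mathcal K$ such that $R=R_\kappa$ on bounded variables.*

*In that case the law of $\kappa$ is unique, and the additive representation holds with*
$$\eta_j=\sup_{i\ge1}(\varepsilon^i_j-\kappa_i),\tag{3}$$
*where $\varepsilon^1,\varepsilon^2,\dots$ are independent draws from $F$, independent of $\kappa$. Every probability law on $\mathcal K$ arises from some divergence.*

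*Proof.* Statement 3 implies statement 2 and formula (3), because the supremum over draws commutes with the maximum over alternatives. Statement 2 implies statement 1. Now assume statement 1. By Lemma 2, $R$ is $k$-alternating for all $k$.

*Step 1: sampling without replacement.* For $x\in\mathbb R^m$, let $r_m(x)=R(x_I)$, where $I$ is uniform on $\{1,\dots,m\}$. Lemma 3 represents $r_m$ by a vector $Y^m$. Let $\kappa^m\in\mathcal K$ list its coordinates in increasing order, followed by infinite entries. Since $r_m$ is symmetric, averaging over permutations gives
$$r_m(x)=\mathbb E\max_{i\le m}(x_{\sigma(i)}-\kappa^m_i),\tag{4}$$
where $\sigma$ is a uniform permutation independent of $\kappa^m$. By compactness, $\kappa^m$ converges in law to some $\kappa$ along a subsequence of $m=1!,2!,3!,\dots$.

*Step 2: passage to the limit.* Let $X$ take finitely many values. Let $d$ be its largest value minus its smallest, and let $w>0$ be the probability of the largest. Take any sequence $\xi^1,\xi^2,\dots$ of these values and any $z\in\mathcal K$. Because $z$ is nondecreasing, no term of the sequence $\xi^i-z_i$ can improve on an earlier term with $\xi^i=\max X$. Because $z_1=0$, all its partial maxima lie between $\min X$ and $\max X$. Hence
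$$0\le\sup_i(\xi^i-z_i)-\max_{i\le n}(\xi^i-z_i)\le d\cdot1\{\xi^1,\dots,\xi^n<\max X\}.\tag{5}$$
The event on the right has probability at most $(1-w)^n$, whether we sample with or without replacement.

Suppose $X$ has rational probabilities. For all large $m$ in the subsequence, $X$ has the law of $x_I$ for some $x\in\mathbb R^m$, so (4) computes $R(X)$. For fixed $n$, the first $n$ draws in (4) converge in law to independent copies of $X$. The map $(\xi,z)\mapsto\max_{i\le n}(\xi^i-z_i)$ is bounded and continuous. Thus (5) gives $|R(X)-R_\kappa(X)|\le d(1-w)^n$. Letting $n\to\infty$, we obtain $R(X)=R_\kappa(X)$.

*Step 3: all bounded laws.* By (5), $R_\kappa$ is continuous in the strictly positive probabilities on a fixed finite support. Any such law can be approximated from above and from below, in stochastic dominance, by laws on the same support with rational probabilities. Monotonicity of $R$ then gives $R=R_\kappa$ on all finitely supported laws. Uniform approximation extends the equality to bounded laws. This proves statement 3.

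*Step 4: uniqueness.* Suppose $R=R_\kappa$. Assign the indices $i=1,2,\dots$ independently and uniformly to $m$ boxes. Let $Y_k^m$ be the smallest $\kappa_i$ in box $k$. Then $\min_kY_k^m=0$ and $r_m(x)=\mathbb E\max_k(x_k-Y_k^m)$. By Lemma 3, $R$ determines the law of $Y^m$.

For fixed $n$, the first $n$ indices occupy different boxes with probability tending to one as $m\to\infty$. On that event, $\kappa_1,\dots,\kappa_n$ are the $n$ smallest coordinates of $Y^m$. So $R$ determines the law of $\kappa$.

*Step 5: every law occurs.* Taking independent copies of a pair $(X,X')$ shows that $R_\kappa$ is convex. By Jouini, Schachermayer and Touzi (2006), every convex law-invariant monetary functional on $L^\infty[0,1]$ has the form (2), with its convex conjugate as penalty. Here that penalty is
$$c(\ell)=\sup_{X\in L^\infty}\Big\{\int_0^1 q_Xq_\ell-R_\kappa(X)\Big\}.$$
Taking $X=0$ gives $c\ge0$. Since $R_\kappa(X)\ge\mathbb EX$, we have $c(\delta_1)=0$. Thus $c$ defines a divergence. □

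Steps 1–4 do not use formula (2). They show that any law-invariant monetary functional that is alternating of all orders equals $R_\kappa$ for a unique law of $\kappa$.

The conclusion also extends to unbounded shocks. For integrable $X$ and large $T$, replacing $X$ by $X\vee(-T)$ raises each of $R$ and $R_\kappa$ by at most $2\mathbb E(-T-X)_+$. For $R$ this holds because $q_\ell\le2$ on $(0,\frac12)$, and for $R_\kappa$ because $\kappa_1=0$. Truncation from above is handled by monotone convergence. So (3) represents the surplus, possibly infinite, for every absolutely continuous $F$ with finite means.

**Example 1 (multiplier penalty).** Let $D$ be $\lambda>0$ times the Kullback–Leibler divergence, so that $R(X)=\lambda\log\mathbb Ee^{X/\lambda}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Then
$$\mathbb P\Big(\sup_i(X^i-\lambda\log\Gamma_i)\le t\Big)=\exp\big(-e^{-t/\lambda}\,\mathbb Ee^{X/\lambda}\big).$$
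This supremum thus has the law of $R(X)-\lambda\log\Gamma_1$. Hence $R=R_\kappa$ with $\kappa_i=\lambda\log(\Gamma_i/\Gamma_1)$. The robust model is a generalized extreme value (GEV) model, in the spectral form of de Haan (1984) and Dagsvik (1995).

## 4 Uncertainty sets

For an uncertainty set, $R$ is positively homogeneous. This lets us give an explicit answer for each number of alternatives.

A *distortion* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the law-invariant monetary functional
$$R^g(X)=b-\int_a^bg(\mathbb P(X\le t))\,dt,$$
where $[a,b]$ is any interval containing the values of $X$. Write $\nabla_hg(s)=g(s+h)-g(s)$. Let $\mathcal G_k$ be the set of distortions such that $\nabla_{h_1}\cdots\nabla_{h_l}g\ge0$, wherever defined, for all $l\le k$ and all $h_i>0$.

The set $\mathcal G_2$ consists of the convex distortions. Each of them comes from an uncertainty set, namely the one that admits the laws $\ell$ with $\int_0^sq_\ell\ge g(s)$ for all $s$.

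### 4.1 Regularity forces a distortion

**Proposition 1.** *Suppose an uncertainty set satisfies the regularity condition on three alternatives for every $F$ that satisfies Assumption 1 and has independent coordinates. Then $R=R^g$ for some distortion $g$.*

*Proof.* Regularity implies that $W_{\{0,1,2\}}-W_{\{0,1\}}$ is nonincreasing in $u_1$. By smoothing, for independent bounded $X_0,X_1$ and a constant $t$, the function
$$v\mapsto R\big(X_0\vee(X_1+v)\vee t\big)-R\big(X_0\vee(X_1+v)\big)\tag{6}$$
is nonincreasing.

Fix positive probabilities $w_1,\dots,w_m$ with $m\ge2$. Let $r(x)$ be the value of $R$ at the law $\sum_iw_i\delta_{x_i}$, and let $\mathcal C=\{x:x_1<\dots<x_m\}$. By (2), $r$ is convex on $\mathcal C$, so its right derivative $\pi(x)$ in $x_1$ exists there.

Take independent events $E_i$ with $\mathbb P(E_i)=w_i/(w_1+\dots+w_i)$. The largest index whose event occurs has law $w$. Fix $k\ge2$ and $x\in\mathcal C$, and set
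$$X_0=\max\{x_i:i\ne k,\ E_i\text{ occurs}\}.$$
Let $X_1=x_k$ on $E_k$, and let $X_1$ be a sufficiently negative constant otherwise. With $t=x_1+h<x_2$, (6) shows that $r(x+he_1)-r(x)$ does not increase when $x_k$ rises within $\mathcal C$. Thus $\pi$ is nonincreasing in each of $x_2,\dots,x_m$.

The function $\pi$ is invariant under adding multiples of $\mathbf 1$ and under positive scaling. Let $x,x'\in\mathcal C$ with $x_1=x_1'=0$. For large $\theta$ we can move from $x$ to $\theta x'$ within $\mathcal C$ by raising coordinates $m,m-1,\dots,2$ in turn. So $\pi(x)\ge\pi(x')$, and by symmetry $\pi$ is constant. It follows that
$$r(x)=r(x_2,x_2,x_3,\dots,x_m)-\pi\cdot(x_2-x_1).$$
The first term on the right concerns a law with $m-1$ atoms. By induction on $m$, $r$ is linear on the closure of $\mathcal C$.

Define $1-g(s)$ to be the value of $R$ at $s\delta_0+(1-s)\delta_1$. Linearity gives
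$$r(x)=x_1+\sum_{i<m}(x_{i+1}-x_i)\big(1-g(w_1+\dots+w_i)\big).$$
So $R=R^g$ on finitely supported laws, and then on all bounded laws by uniform approximation. □

### 4.2 The classification for each number of alternatives

**Theorem 2.** *Let $J\ge2$. For any uncertainty set, the following statements hold.*

1. *It is consistent on $\mathcal J$ if and only if $R=R^g$ with $g\in\mathcal G_J$.*
2. *It is additively consistent on $\mathcal J$ if and only if $R=R^g$ with $g\in\mathcal G_{J+1}$. One may then take $\mathbb P(\eta\le x)=g(\mathbb P(\varepsilon\le x))$.*
3. *It is consistent for every number of alternatives if and only if $R(X)=\mathbb E\sup_{i\le N}X^i$ for some random $N\in\{1,2,\dots,\infty\}$ independent of the draws.*

*Proof.* For events $A,C_1,\dots,C_k$, put
$$Q(A;C_1,\dots,C_k)=\sum_{B\subseteq\{1,\dots,k\}}(-1)^{|B|}g\Big(\mathbb P\Big(A\setminus\bigcup_{i\in B}C_i\Big)\Big).$$
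Then
$$\Delta R^g(X_0;X_1,\dots,X_k)=-\int Q(\{X_0\le t\};\{X_1>t\},\dots,\{X_k>t\})\,dt.$$
Using indicator variables, we see that $R^g$ is $k$-alternating if and only if $Q\ge0$ for all events.

We claim that this is equivalent to $g\in\mathcal G_k$. Disjoint subsets $C_i$ of $A$ with probabilities $h_i$ give
$$Q=\nabla_{h_1}\cdots\nabla_{h_k}g\Big(\mathbb P(A)-\sum_ih_i\Big),$$
and repeated sets give the lower orders. For the converse, use the identity
$$Q(A;C\cup C',\dots)=Q(A;C,\dots)+Q(A\setminus C;C',\dots).$$
It reduces the problem to the case in which each $C_i$ is an atom of the finite algebra generated by the original events. Repeated atoms can be deleted, and an atom outside $A$ makes $Q$ zero. What remains is a difference of $g$ of order at most $k$. This proves the claim.

*Part 1.* By Lemma 2, consistency on $\mathcal J$ implies consistency on three alternatives, and hence regularity there. Proposition 1 then gives $R=R^g$. Both directions now follow from Lemma 2 and the claim.

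*Part 2.* Let $g\in\mathcal G_{J+1}$. Being convex and nondecreasing, $g$ is right-continuous. For $x\le y$, apply the claim with $A=\{\varepsilon\le y\}$ and $C_j=\{\varepsilon_j>x_j\}$. It shows that the function $g(\mathbb P(\varepsilon\le\cdot))$ assigns nonnegative mass to every box. This function is therefore the distribution function of a bounded vector $\eta$. Since
$$\mathbb P\Big(\max_{j\in S}(u_j+\eta_j)\le t\Big)=g(\mathbb P(H_S\le t)),$$
additive consistency follows.

Conversely, assume additive consistency. By part 1, $R=R^g$ with $g\in\mathcal G_J$. Inclusion–exclusion gives
$$\sum_{B\subseteq\mathcal J}(-1)^{|B|}W_{\mathcal J}(\mathbf 1_B)=-\mathbb E\big(1+\min_j\eta_j-\max_j\eta_j\big)_+\le0.\tag{7}$$
By smoothing, the left side is nonpositive for every bounded $\varepsilon$.

Partition the sample space into events $A,C_0,\dots,C_J,A'$, with $\mathbb P(A)=s$ and $\mathbb P(C_j)=h_j$. Set $\varepsilon_j=0$ on $C_j$, $\varepsilon_0=-2$ on $A$, and $\varepsilon_0=2$ on $A'$. Set all remaining values to $-10$. Then $W_{\mathcal J}(\mathbf 1_B)$ equals
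$$-g\Big(s+\sum_{j\notin B}h_j\Big)$$
plus a term that depends only on whether $0\in B$. That term cancels in (7), which leaves $\nabla_{h_0}\cdots\nabla_{h_J}g(s)\ge0$. Hence $g\in\mathcal G_{J+1}$.

*Part 3.* If the set is consistent for every $J$, Theorem 1 gives $R=R_\kappa$. Homogeneity gives $R_\kappa=R_{\theta\kappa}$ for all $\theta>0$. By uniqueness, $\theta\kappa$ and $\kappa$ have the same law, so each $\kappa_i$ is almost surely $0$ or $\infty$. Let $N$ count the zero entries. The converse is a case of Theorem 1. □

The classes $\mathcal G_k$ are explicit. For $k\ge2$, their elements are the mixtures of the functions
$$s^i\quad(1\le i\le k-2),\qquad\Big(\frac{(s-a)_+}{1-a}\Big)^{k-1}\quad(0\le a<1),\qquad1\{s=1\}$$
(McLachlan, 1964; Ressel, 2012). The middle family describes the best of $k-1$ draws from an upper tail of maximum utility. For $a>0$ it lies outside $\mathcal G_{k+1}$, so each additional alternative strictly tightens the condition.

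For instance, the bound $dG/dF\le1/(1-a)$ with $0<a<1$ gives $g(s)=(s-a)_+/(1-a)$. With three alternatives it is consistent but not additively consistent. With four it is not consistent.

### 4.3 $\phi$-divergence balls

**Corollary 1.** *Let $\phi:[0,\infty)\to[0,\infty]$ be lower semicontinuous and convex, with $\phi(1)=0$. Suppose it is finite and strictly convex on $(0,\infty)$, and let*
$$0<\rho<\phi(0)+\lim_{t\to\infty}\phi(t)/t.$$
*Then there is an $F$ satisfying Assumption 1, with three independent coordinates, for which the DRO-RUM violates regularity on a set of $u$ of positive measure.*

*If $\phi(t)/t\to\infty$, the same holds for an absolutely continuous $F$ with three independent coordinates, finite means, full support and finite robust surplus.*

The upper bound on $\rho$ says only that the ball does not contain every $G\ll F$.

*Proof.* Suppose there is no such $F$. By Proposition 1, $R=R^g$. Choose positive probabilities $w_1,w_2,w_3$ with $w_3$ so small that $(1-w_3)\phi(0)+w_3\phi(1/w_3)>\rho$. Let $P$ be the compact set of probability vectors $y$ with $\sum_iw_i\phi(y_i/w_i)\le\rho$.

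By Jensen's inequality, the value of $R$ at $\sum_iw_i\delta_{x_i}$ is $\max_{y\in P}\langle y,x\rangle$. Since $R=R^g$, this is linear on $\{x_1\le x_2\le x_3\}$. A vector $y^\star$ that is optimal at an interior point of this cone is therefore optimal on all of it. Taking $x=(0,0,1)$ and $x=(0,1,1)$, we find that $y^\star$ both maximizes $y_3$ and minimizes $y_1$ over $P$. Also $w_3<y_3^\star<1$, because $\rho>0$ and $(0,0,1)\notin P$.

Suppose $y_1^\star/w_1\ne y_2^\star/w_2$. Equalizing these ratios with $y_3$ fixed gives a strictly positive vector with strictly smaller divergence. We could then raise $y_3$, which is impossible. So the ratios agree, and $y_1^\star>0$. The same argument, applied to lowering $y_1$, gives $y_2^\star/w_2=y_3^\star/w_3$. Hence $y^\star=w$, a contradiction.

Now let $\phi(t)/t\to\infty$, so that the conjugate $\phi^*$ is finite. Take the $F$ just obtained. After relabeling, $W_{\{0,1,2\}}-W_{\{0,1\}}$ is strictly larger at some $u+ve_1$, with $v>0$, than at $u$.

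Let $Z$ be independent of $\varepsilon$, with independent coordinates of density proportional to $e^{-|z|}/(1+\phi^*(|z|))$. As in Lemma 1, the surpluses for $\varepsilon$ and for $\varepsilon+\tau Z$ are suprema over the same feasible likelihood ratios $L$ on the joint probability space. Fenchel's inequality gives
$$\mathbb E[L\|Z\|_\infty]\le\rho+\mathbb E\phi^*(\|Z\|_\infty)<\infty.$$
So the surpluses differ by $O(\tau)$, and the strict inequality persists for small $\tau>0$. The Lipschitz function $W_{\{0,1,2\}}-W_{\{0,1\}}$ then has a positive derivative in $u_1$ on a set of positive measure. □

The constraint and multiplier forms of Kullback–Leibler robustness thus have different empirical content. By Example 1, a fixed multiplier always gives a RUM. With a fixed radius, the Lagrange multiplier changes with the menu, and regularity can fail.

## 5 The role of the nominal distribution

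We now fix $F$ and the full menu, and vary the divergence. We write $H=H_{\mathcal J}$, $W=W_{\mathcal J}$ and $W^0(u)=\mathbb E_FH$. Assumption 1 is replaced by the following.

**Assumption 2.** $F$ is absolutely continuous with finite means. Its distribution function, also written $F$, is continuously differentiable with strictly positive partial derivatives on $\mathbb R^{J+1}$.

The supremum in (1) now runs over those $G$ for which the expectation is defined. Lemma 1 holds with the same proof, with $+\infty$ allowed as a value. Where $W$ is finite and differentiable, its submodularity means that the alternatives are substitutes: raising one utility never raises the share of another alternative.

**Theorem 3.** *Let $J\ge2$ and let Assumption 2 hold. The following statements are equivalent.*

1. *For every $u$, $H$ and the maximizing alternative are independent under $F$.*
2. *For every divergence, $W-W^0$ is a constant in $[0,\infty]$.*
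3. *For every uncertainty set with finite $W$, the function $W$ is the surplus of an additive RUM.*
4. *For every uncertainty set with finite $W$, the function $W$ is submodular.*

*Proof.* Let $q(s,u)$ be the $s$-quantile of $H$, defined by $F(q\mathbf 1-u)=s$. By the implicit function theorem, $q$ is continuously differentiable. It maps $(0,1)$ onto $\mathbb R$ for each $u$, and
$$\partial_{u_j}q(s,u)=\frac{\partial_jF}{\sum_k\partial_kF}\big(q(s,u)\mathbf 1-u\big)\in(0,1).$$
The function $t\mapsto\partial_jF(t\mathbf 1-u)$ is the density of $H$ on the event that $j$ is chosen. To see this, differentiate $\mathbb E\chi(H)$ in $u_j$ for smooth, compactly supported $\chi$. Hence $\partial_{u_j}q$ is the conditional probability of choosing $j$ given $H=q$. Statement 1 therefore says that $\nabla_uq(s,u)$ does not depend on $s$.

In that case $q(s,u)=W^0(u)+k(s)$ for some function $k$, and (2) gives statement 2. Statement 2 implies statement 3, by adding a constant to every shock. Statement 3 implies statement 4, because the maximum is submodular. It remains to show that statement 4 implies statement 1.

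*Step 1: a restriction at each $u$.* Let $v$ be smooth, with compact support in $(0,1)$ and $\int v=0$. For small $\tau>0$, the functions $2s\pm\tau v(s)$ are the quantile functions of two laws in $\mathcal L$. The uncertainty set that admits these two laws and $\delta_1$ has surplus
$$W(u)=\int_0^12s\,q(s,u)\,ds+\tau|d(u)|,\qquad d(u)=\int_0^1v(s)q(s,u)\,ds.$$
Both integrals are continuously differentiable in $u$.

Suppose that $d(u)=0$, and that $\partial_id(u)$ and $\partial_jd(u)$ are nonzero with the same sign for some $i\ne j$. Put $a=e_i/|\partial_id(u)|$ and $b=e_j/|\partial_jd(u)|$. As $h\downarrow0$,
$$W(u+ha+hb)+W(u-ha-hb)-W(u+ha-hb)-W(u-ha+hb)=4\tau h+o(h).$$
This contradicts submodularity.

Fix $u$, and consider the vectors $\int v\nabla_uq\,ds$ for test functions with $\int v=\int vq=0$. They form a linear space, and we have shown that each has at most two nonzero coordinates. A linear subspace contains a vector whose support is the union of all its supports. So all these vectors vanish outside one pair of coordinates.

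For $j$ outside that pair, $\partial_{u_j}q(\cdot,u)$ annihilates every test function orthogonal to $1$ and $q(\cdot,u)$. It is therefore an affine function of $q(\cdot,u)$. It is bounded and $q(\cdot,u)$ is not, so it is constant in $s$.

*Step 2: removing the exceptional pair.* Fix $s,s'$, and let $f(u)=q(s,u)-q(s',u)$. By Step 1, $\nabla f$ has at most two nonzero coordinates at each point, and its coordinates sum to zero. If $\nabla f$ is not identically zero, the open set $O=\{\partial_if\ne0,\ \partial_jf\ne0\}$ is nonempty for some $i\ne j$.

Choose $k\notin\{i,j\}$. On $O$ we have $\partial_kf=0$, so $f$ and $\nabla f$ are locally constant there in the direction $e_k$. By continuity of $\nabla f$, the set $O$ contains the whole line in that direction through each of its points, and $f$ is constant along it.

As $u_k\to\infty$, we have $H-u_k\to\varepsilon_k$ almost surely. The distribution function of $\varepsilon_k$ is continuous and strictly increasing, so $f(u)\to q_{\varepsilon_k}(s)-q_{\varepsilon_k}(s')$. Thus $f$ is constant on $O$, which contradicts $\partial_if\ne0$. Hence $\nabla f=0$, and statement 1 follows. □

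## 6 Numerical examples

*A violation of regularity.* Let $\phi(t)=(t-1)^2$, $\rho=\frac12$ and $u=0$. For simplicity we use discrete, independent shocks. The shock $\varepsilon_0$ is $0$ or $1$ with equal probability, $\varepsilon_1$ is $2$ with probability $\frac13$ and $-1$ otherwise, and $\varepsilon_2=1$.

By the Cauchy–Schwarz inequality, the optimal likelihood ratio is $1+\sqrt\rho\,(H_S-\mathbb EH_S)/\mathrm{sd}(H_S)$ whenever this is nonnegative. That is the case for both menus below.

| Menu | Nominal law of $H_S$ | Nominal share of 1 | Robust share of 1 |
|---|---|---|---|
| $\{0,1\}$ | uniform on $\{0,1,2\}$ | $1/3$ | $(2+\sqrt3)/6\approx0.622$ |
| $\{0,1,2\}$ | $\frac23\delta_1+\frac13\delta_2$ | $1/3$ | $2/3\approx0.667$ |

The new alternative removes the worst outcome. The part of the divergence budget that was spent on avoiding that outcome now goes to the event on which alternative 1 wins.

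*The Gumbel specification.* For a GEV nominal distribution, $H-W^0(u)$ has a Gumbel law that does not depend on $u$. By Lemma 1, the robust surplus is then $W^0$ plus a constant. With independent Gumbel shocks and a Kullback–Leibler ball the constant is finite, so the choice probabilities are exactly logit at every radius.

For $u=(0,1,2,2.1)$ and unit scale, they are approximately $(0.052,\,0.141,\,0.383,\,0.424)$ for all $\rho$. Tables 2 and 3 of the March 2023 version of MMS report simulated probabilities that move toward the uniform distribution as $\rho$ grows. That movement cannot be a property of the exact model.

## 7 Final remarks

The divergences that preserve random utility for every number of alternatives and every nominal distribution satisfying Assumption 1 are those equivalent to taking the best of independent, handicapped draws. An analyst who wants this guarantee can choose any law of handicaps and simulate the model through (3). The $\phi$-divergence balls of Corollary 1 do not offer it.

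Several questions lie outside our results. Theorems 1 and 2 quantify over nominal distributions and Theorem 3 over divergences, so they do not decide every individual pair. For finite penalties and a fixed number of alternatives, Lemma 2 is an exact criterion, but we have no explicit representation like that of Theorem 2. Finally, Definition 1 excludes ambiguity sets that use the geometry of the shocks, such as those defined by moments or transport costs.
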